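# Recovering the state space of a hidden random walk from a single antenna

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a random walk confined to an unknown bounded set $K\subset\mathbb R^m$ and seen only through noisy values of one unknown real function $f$. The dimension and the noise distribution are known. The step kernel is known up to scale and is an analytic scale mixture of Gaussian kernels. The function $f$ is measurable and has a point source: its highest superlevel sets are asymptotically balls around an interior point. Within this class, if $m\le5$, the law of the observations determines $K$ and the source up to a similarity. It also determines $f$ if, in addition, only finitely many isometries of $K$ fix the source. The bound is sharp: for every $m\ge6$, two smooth convex bodies that are not similar yield the same process of distances to their centres. We deduce the consistency of a pseudo-likelihood estimator on compact parameter sets when $m\le5$.

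## 1 Introduction

In a hidden Markov model, a Markov chain $\{X_k\}_{k\ge0}$ is accessible only through conditionally independent measurements $\{Y_k\}_{k\ge0}$. Dumont and Le Corff [7, 9] considered the case where $\{X_k\}$ is a random walk confined to $K\subset\mathbb R^m$ and $Y_k=f(X_k)+\epsilon_k\in\mathbb R^\ell$. In their application [8], $K$ is a room and $f$ lists the mean powers received from $\ell$ antennas. They proved that $f$ is identifiable up to an isometry when $K$ is known and simply connected and $f$ is a diffeomorphism onto its image. This requires a floor plan and at least $m$ antennas.

Their transition density contains a normalizing factor which depends on the walls, so the walk carries information about $K$ wherever it goes. We ask whether *one* antenna, with unknown position and unknown propagation map, can extract it. In its simplest form, the question is whether the law of $\{\|X_k-O\|\}_{k\ge0}$, for a fixed point $O$, determines the room.

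We have not found this question in the literature. In [11], the law of a hidden signal is recovered under unknown additive noise, but no state behind the signal is sought. Non-invertible observation functions are estimated in [2], for a known scalar state process. In scenery reconstruction [4, 13], the function is not injective, but the walk and its state space are given. Practical methods such as [10] infer floor plans from several access points together with motion measurements.

The main result is that, for analytic Gaussian scale mixtures and signals with a point source, one antenna determines every room if and only if $m\le5$. No topological or smoothness condition is put on $K$, and $f$ is arbitrary away from the source. In these dimensions $f$ is recovered as well, unless the room has a continuous symmetry fixing the source. Our setting is narrower than that of [7] in three respects: the class of kernels is smaller, both competing models must have a point source, and blocks of every length are used.

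The proof has two parts. First, the rare visits to the source yield an operator on spherical harmonics which transplants one model to the other, in the sense of [5]. This step uses the realization of a hidden chain by linear operators (see [14]) and the grading that appears in flat limits of kernels [3]. Second, the Taylor coefficients of the normalizing factor generate an algebra of polynomials with equidistant level sets, which we classify. Similar algebras, assumed in addition to be stable under the Laplacian, are studied in [16]. Our Lemma 3.4 is a counterpart of the homogeneity theorems of [12, 18], and its use of focal points follows [1].

Section 2 describes the model and the estimator. Identifiability is established in Section 3.1 and consistency in Section 3.2. Counterexamples are given in Section 4, and the intermediate results are proved in Section 5.

## 2 Model and definitions

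Sets and functions are identified when they agree Lebesgue almost everywhere. The dimension $m$, the variance $\sigma^2>0$ and the function $q$ are known. The unknown parameter is $(K,a,f)$, where $a>0$ and $f:K\to\mathbb R$ is measurable. The observations are
$$Y_k=f(X_k)+\epsilon_k ,$$
where the $\epsilon_k$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $\{X_k\}$.

**H1** $q(r)=\int e^{-tr^2}\varpi(dt)$, where $\varpi$ is a probability measure on $(0,\infty)$ with an exponential moment.

**H2** $K$ is a bounded Borel set of positive measure, and $\{X_k\}$ is the stationary Markov chain on $K$ with transition density
$$\frac{q(\|x'-x\|/a)}{w(x)},\qquad w(x)\overset{\rm def}=\int_Kq(\|x'-x\|/a)\,dx' .$$

This is the chain of [7], where $1/w$ is denoted by $C_a$. With $Z=\int_Kw$, the density of $(X_0,\dots,X_n)$ on $K^{n+1}$ is
$$\frac{w(x_0)w(x_n)}{Z}\prod_{k=0}^n\frac1{w(x_k)}\prod_{k=1}^nq(\|x_k-x_{k-1}\|/a).\tag{1}$$

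**H3** Let $z_\star=\operatorname{ess\,sup}f\le\infty$. There exist an interior point $O$ of $K$ and radii $r(z)>0$, tending to $0$ as $z\uparrow z_\star$, such that for every $\varepsilon>0$ and all $z<z_\star$ close enough to $z_\star$,
$$B\big(O,(1-\varepsilon)r(z)\big)\subset\{f>z\}\subset B\big(O,(1+\varepsilon)r(z)\big).$$

*Remark 2.1.* H1 covers the Gaussian kernel and the kernels $(1+r^2)^{-\beta}$, $\beta>0$. H3 holds if $f$ is a continuous strictly decreasing function of $\|x-O\|$. It also holds for the perturbed path loss $f(x)=-c\ln\|x-O\|+g(x)$, where $c>0$ and $g$ is bounded, measurable and continuous at $O$.

*Remark 2.2.* By H1, $q(\|\cdot\|)$ is the Fourier transform of a positive density $\widehat q$ with an exponential moment. Hence $w$ is analytic on $\mathbb R^m$, and convolution by $q(\|\cdot\|)$ is injective on $L^1$. In particular, $w$ and $a$ determine $K$.

For estimation, we fix the origin and the unit of length by $O=0$ and $a=1$, and write $\vartheta=(K,f)$. Set
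$$d(\vartheta,\vartheta')=\|\mathbf 1_K-\mathbf 1_{K'}\|_{L^1}+\|\mathbf 1_Kf-\mathbf 1_{K'}f'\|_{L^2}.$$

**H4** The true parameter $\vartheta_\star=(K_\star,f_\star)$ belongs to a $d$-compact set $\Theta$ of parameters satisfying H2-3, with $f\in L^2(K)$ and $K$ contained in a fixed ball.

Let $p^b_\vartheta$ be the density of $b$ consecutive observations and let $\ell_b(\vartheta,y)=\ln[(2\pi\sigma^2)^{b/2}p^b_\vartheta(y)]\le0$. The estimator $\widehat\vartheta_n=(\widehat K_n,\widehat f_n)$ is any measurable maximizer over $\Theta$ of
$$M_n(\vartheta)=\frac1n\sum_{b=1}^n2^{-b}\sum_{k=0}^{n-b}\ell_b(\vartheta,Y_{k:k+b-1}).$$

## 3 Main results

### 3.1 Identifiability

**Theorem 3.1.** *Assume H1 and $m\le5$. Let $(K,a,f)$ and $(K',a',f')$ satisfy H2-3, with sources $O$ and $O'$, and assume that they give the same law to $\{Y_k\}_{k\ge0}$.*

*(i) There is a similarity $\phi$ of ratio $a'/a$ such that $\phi(K)=K'$ and $\phi(O)=O'$.*

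*(ii) If only finitely many isometries preserve $K$ and fix $O$, then $\phi$ can be chosen so that, in addition, $f'\circ\phi=f$.*

*Proof.* The intermediate results are proved in Section 5. We may assume that $O=O'=0$ and $a=a'=1$. Let $S$ be the unit sphere, $\mathbb H_l$ the space of spherical harmonics of degree $l$, and $B$ a centred ball containing $K\cup K'$. An operator $T$ on $L^2(S)$ acts on $L^2(B)$ through the angular variable. For bounded $u$ and $u'$, write $u\rightsquigarrow u'$ if $T(uh)=u'\,Th$ for all $h$.

**Proposition 3.2.** *In any dimension, there is a contraction $T$ of $L^2(S)$ which preserves each $\mathbb H_l$, satisfies $T1=1$, and is such that $\mathbf 1_K\psi(f)/w\rightsquigarrow\mathbf 1_{K'}\psi(f')/w'$ for every bounded Borel function $\psi$.*

The relation $\rightsquigarrow$ is preserved by sums, products and bounded pointwise limits, hence by bounded Borel functions of countably many pairs. Since $T1=T^*1=1$, it implies that $u'=Tu$, $u=T^*u'$ and $\int_Bu=\int_Bu'$. Taking $\psi=1$ gives $\mathbf 1_Kw\rightsquigarrow\mathbf 1_{K'}w'$, and therefore, for every $\psi$,
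$$\mathbf 1_K\psi(f)\rightsquigarrow\mathbf 1_{K'}\psi(f').\tag{2}$$
For small $r$, we also have $w(r\,\cdot)\rightsquigarrow w'(r\,\cdot)$ on $S$. Differentiating at $r=0$ shows that the homogeneous Taylor polynomials of $w$ and $w'$ satisfy $w_j\rightsquigarrow w_j'$.

Call an algebra of polynomials *stable* if it contains $1$ and $\|x\|^2$, and contains $u(x+\nabla p(x))$ whenever it contains $u$ and $p$. It then contains $\langle\nabla u,\nabla p\rangle$, as is seen by replacing $p$ with $tp$. Let $\mathcal A$ be the smallest stable algebra containing all the $w_j$. It has countable dimension. Set
$$\Sigma_x=\{\nabla p(x);\ p\in\mathcal A\},\qquad\kappa=\max_x\dim\Sigma_x ,$$
and note that $x\in\Sigma_x$. Define $\mathcal A'$, $\Sigma'_x$ and $\kappa'$ in the same way.

**Lemma 3.3.** *The map $u\mapsto u'=Tu$ is an isomorphism from $\mathcal A$ onto $\mathcal A'$, with $u\rightsquigarrow u'$, and $\kappa=\kappa'$. Outside any prescribed null set, there are points $x,x'$ such that $u(x)=u'(x')$ for all $u\in\mathcal A$. For any such points, there is a linear isometry $\iota$ from $\Sigma_x$ onto $\Sigma'_{x'}$ such that $\iota x=x'$ and $u'\circ\iota=u$ on $\Sigma_x$ for all $u\in\mathcal A$.*

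By Remark 2.2, (i) holds as soon as
$$\text{there is }R\in O(m)\text{ such that }u'\circ R=u\text{ for all }u\in\mathcal A.\tag{3}$$
If $\kappa=1<m$, every $u\in\mathcal A$ is radial, so that $u'=u$ and (3) holds. The next lemma is where the dimension is used.

**Lemma 3.4.** *If $2\le\kappa<m\le5$, the elements of $\mathcal A$ are invariant under a connected group $G\subset SO(m)$ whose generic orbits have dimension $m-\kappa$. Either $G=\{e^{sJ}\}_{s\in\mathbb R}$ with $J$ skew-symmetric of rank $4$, or $G$ is conjugate to a group in the following table.*

| $m-\kappa$ | $G$ | $\delta(y)$ |
|---|---|---|
| 1 | $SO(2)$ | $y_1$ |
| 2 | $SO(3)$ | $y_1^2$ |
| 2 | $SO(2)\times SO(2)$ | $y_1y_2$ |
| 3 | $SO(4)$ | $y_1^3$ |
| 3 | $SO(2)\times SO(3)$ | $y_1y_2^2$ |
| 3 | $SO(3)$ on traceless symmetric matrices | $y_1(y_1^2-3y_2^2)$ |

The first five groups rotate blocks of coordinates and fix the others. The last one acts by conjugation. For each group in the table, the normal space $\Sigma$ of a generic orbit meets all orbits orthogonally. Moreover, $\int_{\mathbb R^m}h=c\int_\Sigma h|\delta|$ for invariant $h$, in suitable orthonormal coordinates $y$ on $\Sigma$. These are the usual formulas for polar coordinates and for the eigenvalues of a symmetric matrix.

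Let $G'$ be the group associated with $\mathcal A'$, and let both groups be trivial if $\kappa=m$. Since $G$ preserves $w$, it preserves $K$. Thus the assumption of (ii) forces $\kappa=m$. Choose $x,x'$ in Lemma 3.3 such that $\Sigma_x$ and $\Sigma'_{x'}$ are the normal spaces of generic orbits.

**Lemma 3.5.** *If $G$ or $G'$ is generated by a skew-symmetric matrix of rank $4$, then (3) holds.*

In the remaining cases, use $\iota$ to identify $\Sigma_x$ and $\Sigma'_{x'}$ with a single space $\Sigma$. Let $\Gamma$ be the group of orthogonal maps of $\Sigma$ which fix $u|_\Sigma$ for all $u\in\mathcal A$. For $y\in\Sigma$ outside a proper algebraic subset, $\Sigma_y=\Sigma$. These points have discrete $\Gamma$-orbits, so $\Gamma$ is finite. By Lemma 3.3 applied to two copies of the same model, two such points which are not separated by $\mathcal A$ lie in the same $\Gamma$-orbit. Therefore,
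$$\mathcal A|_\Sigma\text{ generates the }\Gamma\text{-invariant Borel sets, up to null sets.}\tag{4}$$

**Lemma 3.6.** *Let $\widetilde T\neq0$ be a bounded operator on $L^2(B\cap\Sigma)$ which commutes with multiplication by bounded $\Gamma$-invariant functions. Assume that it maps polynomials to polynomials and commutes with $\Delta$ on them. Then there is $\gamma\in\Gamma$ such that $u'=u\circ\gamma$ for all bounded $u,u'$ satisfying $\widetilde T(u\,\cdot)=u'\widetilde T$.*

If $\kappa=m$, (4) allows us to apply Lemma 3.6 to $T$ itself. Then (2), with $\psi=1$ and $\psi=\arctan$, proves both (i) and (ii).

Assume finally that $G$ and $G'$ belong to the table. Corresponding functions have equal integrals on $B$. By (4), there is thus $c>0$ such that
$$\sum_{\gamma\in\Gamma}|\delta\circ\gamma|=c\sum_{\gamma\in\Gamma}|\delta'\circ\gamma|\quad\text{on }\Sigma.\tag{5}$$

**Lemma 3.7.** *Equation (5) implies (3), unless $G$ and $G'$ both belong to the second row of the table.*

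**Lemma 3.8.** *If $G$ and $G'$ both belong to the second row, then $K'=RK$ for some $R\in O(m)$.*

These two lemmas complete the proof. $\square$

*Remark 3.9.* The case $\kappa=m$ does not use the bound on $m$. Hence, under H1-3 and in any dimension, $K$, $O$ and $f$ are identified up to a similarity if, for some unit vector $\theta$, the vectors $\theta$ and $\nabla w(O+r\theta)$, $r>0$, span $\mathbb R^m$.

### 3.2 Convergence results

**Theorem 3.10.** *Assume H1-4 and $m\le5$. Then, almost surely,*
$$\inf_{R\in O(m)}\|\mathbf 1_{\widehat K_n}-\mathbf 1_{RK_\star}\|_{L^1}\longrightarrow0 .$$
*If only finitely many elements of $O(m)$ preserve $K_\star$, then also $\inf_Rd\big(\widehat\vartheta_n,(RK_\star,f_\star\circ R^{-1})\big)\to0$ almost surely.*

*Proof.* We follow Wald's argument. By (1), $\ell_b$ is continuous in $\vartheta$. The transition density is bounded below, so the observations are ergodic. Let $M(\vartheta)=\sum_b2^{-b}\mathbb E_\star\ell_b(\vartheta,Y_{0:b-1})$. By Jensen's inequality, $\mathbb E_\star\ell_b(\vartheta_\star,Y_{0:b-1})\ge-cb$, so $M(\vartheta_\star)$ is finite. As all the terms are nonpositive, the ergodic theorem gives $\liminf_nM_n(\vartheta_\star)\ge M(\vartheta_\star)$.

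If $\vartheta$ and $\vartheta_\star$ give different laws to the observations, then $M(\vartheta)<M(\vartheta_\star)$. By monotone convergence, there are an integer $b_0$ and a neighbourhood $V$ of $\vartheta$ such that $\mathbb E_\star\sup_V\sum_{b\le b_0}2^{-b}\ell_b<M(\vartheta_\star)$. Hence $\limsup_n\sup_VM_n<M(\vartheta_\star)$ almost surely. Countably many such neighbourhoods cover all these $\vartheta$. Almost surely, every limit point of $\widehat\vartheta_n$ therefore gives the true law, and Theorem 3.1 applies. $\square$

## 4 Counterexamples

The first statement below shows that the bound $m\le5$ is sharp. The second shows that the symmetry assumption in Theorem 3.1(ii) cannot be dropped when $m=4$ or $5$.

**Theorem 4.1.** *Let $q$ be any positive continuous function and let $a>0$.*

*(i) If $m\ge6$, there are two smooth convex bodies, symmetric about $0$ and not similar, which give the same law to the observations when $f(x)=-\|x\|$.*

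*(ii) If $m\ge4$ and $K$ is the unit ball, there are two polynomials satisfying H3, not related by an isometry of $K$, which give the same law to the observations.*

*Proof.* Let $T$ be a bounded operator on $L^2(S^{j-1})$ which preserves each $\mathbb H_l$ and fixes $1$. Let it act on the angular variable of the first $j$ coordinates. It preserves integrals and, by the Funk–Hecke formula, commutes with convolution by $q(\|\cdot\|/a)$. By (1), two models thus have the same law as soon as
$$\mathbf 1_K\psi(f)w^i\rightsquigarrow\mathbf 1_{K'}\psi(f')w'^{\,i}\quad\text{for all }\psi\text{ and }i\in\{-1,0,1\}.\tag{6}$$

(i) Write $x=(y,z,t)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^{m-6}$ and $\varrho^2=\|y\|^2+\|z\|^2$. Consider Cartan's isoparametric quartic (see [6, Chapter 3])
$$F=\varrho^4-8\|y\times z\|^2,$$
which satisfies $\Delta F=0$ and $\|\nabla F\|^2=16\varrho^6$. On $S^5$, the Laplacian of $g(F)$ is $16[(1-F^2)g''(F)-2Fg'(F)]$. The $n$-th Legendre polynomial of $F$ therefore belongs to $\mathbb H_{4n}$, and $F$ is uniformly distributed on $[-1,1]$.

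Let $T$ map $g(F)$ to $g(-F)$ and vanish on the orthogonal complement of these functions. It preserves each $\mathbb H_l$, and $g(\varrho,t,F)\rightsquigarrow g(\varrho,t,-F)$ for all bounded $g$. Define
$$K_\pm=\{x;\ \|x\|^4\pm\varepsilon F(x)\le1\},$$
which are smooth and convex for small $\varepsilon>0$. Convolution commutes with $T$ and with the projection $T^2$. Hence $w_+$ is a function of $(\varrho,t,F)$ and $w_-=Tw_+$, which gives (6).

The two bodies have the same volume and the same centre. A similarity between them would be an orthogonal map carrying $F$ to $-F$. The set $\{F=\|x\|^4\}$ contains the three-dimensional subspace $\{z=0,t=0\}$. On $\{F=-\|x\|^4\}$, we have $t=0$ and $y+iz$ is isotropic in $\mathbb C^3$. A real subspace of isotropic vectors spans an isotropic complex subspace, so its real dimension is at most two. No such map exists.

(ii) On $S^3$, let $\varphi$ be the angle with the first axis. Let $T$ vanish on the orthogonal complement of the functions $h(\varphi)$. On these functions, extended to be even and $2\pi$-periodic, set
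$$\sin\varphi\;Th(\varphi)=2^{-1/2}\sum_\pm\sin(\varphi\pm\pi/4)\,h(\varphi\pm\pi/4).$$
This is the dihedral transplantation behind the simplest example of [15]. It multiplies the harmonic $\sin((l+1)\varphi)/\sin\varphi$ by $\sqrt2\cos((l+1)\pi/4)$, and $\cos4\varphi\rightsquigarrow-\cos4\varphi$.

Let $s^2=x_2^2+x_3^2+x_4^2$ and $F=x_1^4-6x_1^2s^2+s^4$, which equals $\cos4\varphi$ on $S^3$. Since $w$ is radial, (6) holds for $f_\pm=-\|x\|^2\pm F/2$. These functions are not isometric, because on the unit sphere $\{F=1\}$ has isolated points and $\{F=-1\}$ has none. $\square$

## 5 Proofs

### 5.1 Proof of Proposition 3.2

*Step 1: a graded Hilbert space.* Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_x(x')=q(\|x-x'\|)$ on $\mathbb R^m$. Its elements are the real functions $\int e^{i\langle\xi,x\rangle}g(\xi)\widehat q(\xi)\,d\xi$ with $g\in L^2(\widehat q)$. They are analytic, and their derivatives at $0$ are continuous and linearly independent functionals.

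Let $\mathcal N_j$ be the subspace of functions vanishing to order at least $j$ at $0$, and let $\mathcal F_j=\mathcal N_j\ominus\mathcal N_{j+1}$. Then $\mathcal H=\bigoplus_j\mathcal F_j$. Taking the Taylor term of degree $j$ defines a bijection $\tau_j$ from $\mathcal F_j$ onto the homogeneous polynomials of degree $j$, and $\tau_j$ commutes with $O(m)$.

For $\eta\in\mathbb H_l$ and $j\in l+2\mathbb N$, let $h_{j,\eta}\in\mathcal F_j$ be defined by $\tau_jh_{j,\eta}=\eta$ on $S$. By Schur's lemma,
$$h_{j,\eta}(r\theta)=\alpha_{j,l}(r)\eta(\theta),$$
where $\alpha_{j,l}$ is analytic and nonzero. Let $\bar r$ be the radius of $B$. For fixed $l$, the functions $\alpha_{j,l}$ span a dense subspace of $L^2([0,\bar r],r^{m-1}dr)$. Indeed, if $\beta$ is orthogonal to them, then $\beta(r)\eta(\theta)$ integrates to zero against every $\mathcal F_j$, hence against every $k_x$. It vanishes by Remark 2.2.

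*Step 2: a partial isometry.* Define self-adjoint operators on $\mathcal H$ by
$$\langle P(\psi)g,h\rangle=\int_K\psi(f)\,gh/w,$$
and set $\Omega=Z^{-1/2}w\in\mathcal H$. By (1),
$$\langle\Omega,P(\psi_0)\cdots P(\psi_n)\Omega\rangle=\mathbb E\prod_{k=0}^n\psi_k(f(X_k)).$$
The characteristic function of the noise does not vanish, so these numbers are the same in both models. Hence
$$P(\psi_0)\cdots P(\psi_n)\Omega\longmapsto P'(\psi_0)\cdots P'(\psi_n)\Omega'$$
defines an isometry between the closed spans of these vectors. Extend it by zero to an operator $U$ on $\mathcal H$. Since $P(1)\Omega=\Omega$, we have $U\Omega=\Omega'$ and $U^*\Omega'=\Omega$. Moreover, $UP(\psi)=P'(\psi)U$, that is,
$$\int_{K'}\psi(f')\,(Ug)h/w'=\int_K\psi(f)\,g(U^*h)/w.\tag{7}$$
The projection $U^*U$ commutes with $P(\psi)$. Thus, for $\psi\ge0$,
$$\int_{K'}\psi(f')(Ug)^2/w'\le\int_K\psi(f)g^2/w,\tag{8}$$
and symmetrically for $U^*$.

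*Step 3: the neighbourhood of the source.* The probability $\mathbb P(f(X_0)>z)$ is common to both models. Hence so is $z_\star$, and $r'(z)/r(z)$ tends to some $\lambda\in(0,\infty)$. By H3, for $g\in\mathcal N_j$ and $h\in\mathcal N_i$,
$$\int_{\{f>z\}}\frac{gh}{w}=\frac{r(z)^{m+i+j}}{(m+i+j)\,w(0)}\Big(\int_S\tau_jg\;\tau_ih+o(1)\Big).$$
Take $\psi=\mathbf 1_{(z,\infty)}$. By (8), neither $U$ nor $U^*$ can lower the order of vanishing at $0$. Both operators therefore preserve each $\mathcal F_j$. By (7), for $h\in\mathcal F_i$,
$$c\,\lambda^i\int_S\big(\lambda^j\tau_jUh_{j,\eta}\big)\,\tau_ih=\int_S\eta\;\tau_iU^*h,\qquad c=\lambda^m\frac{w(0)}{w'(0)}.\tag{9}$$
The right-hand side does not depend on $j$, and the functions $\tau_ih$ span all polynomials on $S$. Hence $T\eta\overset{\rm def}=\lambda^j\tau_jUh_{j,\eta}|_S$ does not depend on $j$. It has degree at most $l$, by the choice $j=l$. It is orthogonal to lower degrees, since (9) vanishes for $i<l$. Thus $T\eta\in\mathbb H_l$ and
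$$Uh_{j,\eta}=\lambda^{-j}h_{j,T\eta}.$$

On the line $\mathcal F_0=\mathbb Rk_0$, $U$ and $U^*$ act by the same scalar $t$. Then $\Omega'(0)=t\Omega(0)$ and $\Omega(0)=t\Omega'(0)$. Both values are positive, so $t=1$ and $T1=1$. Consequently $Uh_{2,1}=\lambda^{-2}h_{2,1}$, and $\lambda\ge1$. Exchanging the two models gives $\lambda=1$. Now (9) with $i=j=0$ gives $c=1$, and (9) shows that the operator obtained from $U^*$ is $T^*$.

*Step 4: conclusion.* Apply (8) with $\psi=1$ and $g=\alpha(r)\eta(\theta)$, where $\alpha$ is a linear combination of the $\alpha_{j,l}$. By density, the resulting inequality extends to $\alpha=\mathbf 1_{[0,\varepsilon]}$. Letting $\varepsilon\to0$ gives $\|T\eta\|\le\|\eta\|$.

Let $u=\mathbf 1_K\psi(f)/w$, $u'=\mathbf 1_{K'}\psi(f')/w'$ and $\zeta\in\mathbb H_i$. With $g=h_{j,\eta}$ and $h=h_{i,\zeta}$, (7) reads
$$\int_0^{\bar r}\alpha_{j,l}(r)\,\alpha_{i,i}(r)\Big[\int_Su'(r\,\cdot)\,(T\eta)\zeta-\int_Su(r\,\cdot)\,\eta(T^*\zeta)\Big]r^{m-1}dr=0 .$$
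By density, and since $\alpha_{i,i}\ne0$ almost everywhere, the bracket vanishes for almost every $r$. This means that $u\rightsquigarrow u'$. $\square$

### 5.2 Stable algebras

*Proof of Lemma 3.3.* On polynomials, $T$ commutes with $\Delta$ and with multiplication by $\|x\|^2$. Let $u\rightsquigarrow u'$ and $p\rightsquigarrow p'$ be polynomials. Take the commutator of multiplication by $u$ with $\Delta$, $n$ times, and then with multiplication by $p$, $n$ times. The result is multiplication by $\pm2^nn!\,\nabla^nu(\nabla p,\dots,\nabla p)$. Taylor's formula then gives
$$u(x+\nabla p)\rightsquigarrow u'(x+\nabla p'),\qquad\langle\nabla u,\nabla p\rangle\rightsquigarrow\langle\nabla u',\nabla p'\rangle.\tag{10}$$
Hence $T$ is an isomorphism from $\mathcal A$ onto $\mathcal A'$, with inverse $T^*$. It preserves Gram determinants of gradients, so $\kappa=\kappa'$.

Let $(u_i)$ be a basis of $\mathcal A$. The maps $(u_i)$ and $(u_i')$ send the uniform distribution on $B$ to the same law on $\mathbb R^{\mathbb N}$. Their images of any $\sigma$-compact set of full measure therefore intersect, which provides $x$ and $x'$. By (10), $\iota:\nabla p(x)\mapsto\nabla p'(x')$ is a well defined isometry with the required properties. $\square$

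*Proof of Lemma 3.4.* Choose $p_1=\|x\|^2,p_2,\dots,p_\kappa\in\mathcal A$ with independent gradients at some point. We work in a small neighbourhood of this point, where the level sets of $p=(p_i)$, called leaves, are connected. Since $\kappa$ is the maximal rank, every element of $\mathcal A$ is constant on each leaf. In particular, $p$ is a Riemannian submersion onto a *local quotient*, whose inverse metric is $(\langle\nabla p_i,\nabla p_j\rangle)$. Let $\mathsf g\in\mathcal A$ be the determinant of this matrix.

Fix a leaf $L$. After a linear change of $p$, the fields $n_i=\nabla p_i$ are orthonormal along $L$, and $n_1$ is radial. Let $S_i$ be their shape operators, $S_v=\sum v_iS_i$, and $\nu_{ij}=\langle dn_i,n_j\rangle$ on $L$. Note that $\nu_{1j}=0$. By O'Neill's formula [17], $3\|\nu_{ij}\|^2$ is the sectional curvature of the quotient in the plane $(n_i,n_j)$. It is therefore constant on $L$.

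*Step 1: a polynomial which is constant along $L$.* Extend the inner product bilinearly to $\mathbb C^m$. For $v\in\mathbb C^\kappa$, let $\Phi_v(z)=z+\sum v_i\nabla p_i(z)$. By stability, $u\circ\Phi_v$ is constant on $L$ for every $u\in\mathcal A$. The Gram determinant of $d\Phi_v$ on $T_zL$ is
$$\Lambda_z(v)=\det\Big[(I-S_v)^2+\sum_j\Big(\sum_iv_i\nu_{ij}\Big)^{\otimes2}\Big].$$
We claim that this polynomial does not depend on $z\in L$.

Write $y=\Phi_v(z)$. As $\|y-z\|$ is constant on $L$, the vector $y-z$ is orthogonal to $d\Phi_v(T_zL)$. For small real $v$, the latter space is $\ker dp(y)$, so that
$$(y-z)\wedge\nabla p_1(y)\wedge\dots\wedge\nabla p_\kappa(y)=0 .$$
This identity is polynomial in $v$ and holds on $\mathbb C^\kappa$.

Assume now that $\mathsf g(y)\ne0$. Then $y-z=\sum\mu_i\nabla p_i(y)$. The vector $\mu$ is determined by the numbers $\langle\nabla p_i,\nabla p_j\rangle(y)$ and $\langle y-z,\nabla p_j(y)\rangle=\partial_tp_j(\Phi_{tv}(z))|_{t=1}$, none of which depends on $z$. Hence $\Phi_{-\mu}\circ\Phi_v$ is the identity on $L$. It follows that $d\Phi_v$ maps $T_zL\otimes\mathbb C$ injectively, hence bijectively, to $\ker dp(y)$. The inner product is nondegenerate on this kernel because $\mathsf g(y)\neq0$. Thus $\Lambda_z(v)\ne0$.

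Every irreducible factor of $\Lambda_z$ therefore divides the nonzero polynomial $v\mapsto\mathsf g(\Phi_v(z))$, which does not depend on $z$. Since $\Lambda_z(0)=1$ and $\deg\Lambda_z\le2m$, there are finitely many possibilities for $\Lambda_z$. The claim follows by continuity.

*Step 2: the group.* It suffices to find $G$ such that one leaf $L$ is open in an orbit and the fields $n_i$ are equivariant along $L$. Indeed, the sets $\Phi_v(L)$, for small real $v$, are then open in orbits and fill an open set. The polynomials of $\mathcal A$, being constant on them, are invariant.

*Case $\dim L=1$.* The linear part of $\Lambda_z$ shows that the $S_i$ are constant, and so are the $\nu_{ij}$. The frame made of the unit tangent and the $n_i$ solves a linear equation with constant skew-symmetric coefficients. It is carried by a one-parameter group, and so is $z=\|z\|n_1$. The generator has rank $2$ or $4$.

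*Case $\kappa=2$.* Here $\Lambda_z=\det(I-S_v)^2$. Thus $L$ is a hypersurface of a sphere, has dimension at most $3$, and has constant principal curvatures. By Cartan's classification [6, Chapter 3], such a hypersurface is open in a sphere, in a product of two spheres, or in a generic orbit of the last group in the table. Its unit normal is equivariant.

*Case $\kappa=3$, $m=5$.* Let $\nu=\nu_{23}$, and choose an orthonormal tangent frame $(e_1,e_2)$ with $\nu(e_2)=0$. Write $I-S_v=sI-N$, where $s=1+v_1/\|z\|$ and $N=v_2S_2+v_3S_3$. Then
$$\Lambda_z=(s^2-s\operatorname{tr}N+\det N)^2+\|\nu\|^2(v_2^2+v_3^2)\big[(s-N_{22})^2+N_{12}^2\big].$$
The coefficients of $s^3$ and $s^2$ show that $\operatorname{tr}N$ and $\det N$ are constant on $L$. If $\nu\ne0$, the other coefficients show that all the entries of $N$ are constant. If $\nu=0$ and some $S_i$ is not scalar, the same holds in a frame which diagonalizes it. The Codazzi equations are
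$$(\nabla_{e_1}S_i)e_2-(\nabla_{e_2}S_i)e_1=\sum_j\big(\nu_{ij}(e_1)S_je_2-\nu_{ij}(e_2)S_je_1\big).\tag{11}$$

Suppose that some $S_i$ is not scalar. Then $\nabla S_i=\chi\otimes[\mathsf J,S_i]$, where $\chi$ is the connection form of the frame and $\mathsf J$ is the rotation by $\pi/2$. As $[\mathsf J,S_i]$ is invertible, (11) shows that $\chi(e_1)$ and $\chi(e_2)$ are constant. The full frame $E=(e_1,e_2,n_1,n_2,n_3)$ thus satisfies $E^{-1}dE(e_b)=M_b$, with constant independent matrices $M_1,M_2\in\mathfrak{so}(5)$. By the Maurer–Cartan equation, they span a subalgebra. A two-dimensional subalgebra of $\mathfrak{so}(5)$ is abelian and generates a maximal torus. This gives $G=SO(2)\times SO(2)$.

Suppose instead that, on every leaf, all the $S_i$ are scalar. Each leaf is then open in a round $2$-sphere. If $\nu=0$ on one leaf, the $n_i$ are parallel, hence equivariant under the rotations of this sphere, and $G=SO(3)$. Otherwise, (11) gives $S_2=S_3=0$ on every leaf. Two leaves in the same centred $4$-sphere then extend to great $2$-spheres on which $p$ takes different constant values. This is impossible, since two such spheres intersect. $\square$

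### 5.3 Comparison of the two models

*Proof of Lemma 3.5.* Here $m\in\{4,5\}$, and the two groups are generated by matrices $J$ and $J'$. Near $x$, $p$ is a chart of $\Sigma_x$. By Lemma 3.3, the two local quotients have the same metric in the coordinates $p$ and $p'$, and $\iota$ is the differential of this identification.

Write $J=\operatorname{diag}(i\alpha,i\beta,0)$ on $\mathbb C^2\times\mathbb R^{m-4}$, and let $\varrho$ be the norm of the component in $\mathbb C^2$. On $\Sigma_x=(Jx)^\perp$, define $\omega(X,Y)=\langle JX,Y\rangle/\|Jx\|$. By O'Neill's formula, the sectional curvature of the quotient is $3\omega(X,Y)^2$ for orthonormal $X,Y$. The metric thus determines $\omega$ up to sign. The scalar curvature is
$$\mathsf s=\frac{6}{\|Jx\|^2}\Big(\alpha^2+\beta^2-\frac{\|J^2x\|^2}{\|Jx\|^2}\Big)=\frac{6\alpha^2\beta^2\varrho^2}{\|Jx\|^4}.$$
It is nonzero for one of the models, so both $J$ and $J'$ have rank $4$.

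The kernel of $\omega$ is spanned by $\nabla\varrho$ and $\mathbb R^{m-4}$. The projection of $\nabla\ln\mathsf s$ on this kernel has norm $2/\varrho$. Hence the metric determines $\varrho$, and then $\|Jx\|$ up to a constant factor. With $e=Jx/\|Jx\|$, it determines in particular the form
$$d\ln\|Jx\|(X)=\langle JX,e\rangle/\|Jx\|.$$

Change the sign of $J'$ if necessary so that $\omega$ and $\omega'$ correspond, and extend $\iota$ to $R\in O(m)$ by $Re=e'$. The two forms above give all the entries of $J/\|Jx\|$, so $R$ conjugates this matrix to $J'/\|J'x'\|$. For $u\in\mathcal A$, the polynomials $u$ and $u'\circ R$ are then $G$-invariant. They agree on $\Sigma_x$, which is transverse to the orbit of $x$, so they are equal. $\square$

*Proof of Lemma 3.6.* Identify $L^2(B\cap\Sigma)$ with the $\mathbb R^\Gamma$-valued functions on a fundamental domain. An operator which commutes with scalar multiplications is multiplication by a matrix. Hence $\widetilde Th=\sum_\gamma c_\gamma\,h\circ\gamma$, with bounded functions $c_\gamma$. Applying this to the powers of a generic linear form gives a Vandermonde system, so the $c_\gamma$ are rational. Commutation with $\Delta$ reads
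$$\sum_\gamma\big(2\langle\nabla c_\gamma,\nabla(h\circ\gamma)\rangle+(\Delta c_\gamma)\,h\circ\gamma\big)=0 .$$
The values and gradients of a polynomial at distinct points are arbitrary, so each $c_\gamma$ is constant. Choose $\gamma$ with $c_\gamma\ne0$. The relation $\widetilde T(u\,\cdot)=u'\widetilde T$ gives $c_\gamma(u\circ\gamma-u')=0$. $\square$

*Proof of Lemma 3.7.* We show that $|\delta'|$ is proportional to $|\delta\circ\gamma|$ for some $\gamma\in\Gamma$.

If $m-\kappa=1$, the distributional Laplacian of $|y_1|$ is a positive measure on $\{y_1=0\}$. The same hyperplanes therefore occur on both sides of (5).

If $m-\kappa=2$, the Laplacian of $y_1^2$ is constant while that of $|y_1y_2|$ is singular. Both groups thus belong to the same row, which is the third. The Laplacian of $|y_1y_2|$ has density $2|y_2|$ on $\{y_1=0\}$. Comparing the two sides on a hyperplane where $\delta'$ vanishes gives an identity between positive sums of absolute values of linear forms. The previous case, applied within this hyperplane, concludes.

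If $m-\kappa=3$, then $\Sigma$ is a plane. On its unit circle, the three weights are $|\sin\varphi|^3$, $|\sin\varphi|\cos^2\varphi$ and $|\sin3\varphi|$. The operator $\partial_\varphi^2+9$ maps them respectively to:

- the function $6|\sin\varphi|$;
- the function $2|\sin\varphi|$ plus positive atoms at $0$ and $\pi$;
- positive atoms at the multiples of $\pi/3$.

By (5), both groups belong to the same row. The kinks in the first case, and the atoms in the other two, locate the line $\{y_1=0\}$ modulo $\Gamma$ and the symmetries of $|\delta|$. This line determines $|\delta|$.

We have obtained an isometry from $\Sigma_x$ onto $\Sigma'_{x'}$ which matches each $u$ with $u'$ and $|\delta|$ with $|\delta'|$. It extends to an orthogonal map $R$ conjugating $G$ to $G'$. This is clear for block rotations. In the last row, the symmetries of $|\delta|$ are generated by $-I$ and the permutations of the eigenvalues, all of which extend. Since $\Sigma_x$ meets every orbit, (3) holds. $\square$

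*Proof of Lemma 3.8.* Write $\delta=\langle n,y\rangle^2$ and $\delta'=\langle n',y\rangle^2$, with unit vectors $n,n'\in\Sigma$. For $h\in L^2(B)$, let $Vh$ be the restriction to $\Sigma$ of the $G$-average of $h$, multiplied by $\langle n,y\rangle$. Up to a constant, $V^*$ takes the part which is odd in $\langle n,y\rangle$, divides it by $\langle n,y\rangle$, and extends the result invariantly. Both operators are bounded, preserve polynomials, intertwine the Laplacians on them, and commute with multiplication by invariant functions.

By (4), Lemma 3.6 applies to $\widetilde T=V'TV^*$, which does not vanish on $\langle n,y\rangle$. By (2), $\mathbf 1_{K'}=\mathbf 1_K\circ\gamma$ on $\Sigma$ for some $\gamma\in\Gamma$. Modify the identification of the two spaces by $\gamma$. Then $\mathbf 1_K$ and $\mathbf 1_{K'}$ have the same restriction $u$ to $\Sigma$, and still $w=w'$ on $\Sigma$.

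We now compute $w$ from $u$. Define radial kernels on $\Sigma$ by
$$Q_0(r)=\pi\int\frac{e^{-tr^2}-1}{t}\,\varpi(dt),\qquad Q_1(r)=-\frac\pi2\int\frac{e^{-tr^2}-1+tr^2}{t^2}\,\varpi(dt),$$
so that $Q_0'=-2\pi rq$ and $Q_1'=rQ_0$. In the definition of $w$, integrate first over the orbits of $G$, which are $2$-spheres. This gives
$$\langle n,y\rangle\,w(y)=\int_\Sigma Q_0(\|y-z\|)\langle n,z\rangle u(z)\,dz=\langle n,y\rangle\,(Q_0*u)(y)-\partial_n(Q_1*u)(y).$$
The same formula holds with $n'$. Eliminating $w-Q_0*u$ yields
$$\big(\langle n',y\rangle\partial_n-\langle n,y\rangle\partial_{n'}\big)(Q_1*u)=0 .$$
If $n'\ne\pm n$, then $Q_1*u$ is invariant under the rotations of the plane spanned by $n$ and $n'$. Away from the origin, the Fourier transform of $Q_1$ is a strictly negative function, so convolution by $Q_1$ is injective on compactly supported functions. Hence $u$ is invariant under these rotations too.

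In all cases, some orthogonal map of $\Sigma$ preserves $u$ and sends $n$ to $\pm n'$. It extends to an element $R\in O(m)$ conjugating $G$ to $G'$, and $RK=K'$. $\square$
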